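\documentclass[11pt, a4paper]{article}
\usepackage{typearea}
\typearea{12}
\usepackage{amsmath, amsthm, amssymb, algorithm, algorithmic}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbf{R}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\MA}{\mathrm{MA}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Kernel quadrature at Fekete points: \\ worst case errors and limit distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the limit distribution of the points that maximize the determinant of a kernel matrix on a convex body in $\R^d$. We treat radial kernels ranging from finitely smooth to entire ones, and find a transition at analyticity. For non-analytic kernels, including the Mat\'ern kernels, the limit is uniform. For kernels analytic in a tube, including the inverse multiquadrics, it is a Monge--Amp\`ere measure of the body relative to the tube. For entire kernels, including the Gaussian kernel, it is the pluripotential equilibrium measure. For infinitely smooth kernels the same laws hold for every set that cannot be improved by moving one point, and for analytic kernels they hold for the $P$-greedy points. We also bound the worst case error of quadrature at such point-wise maximizers. For the Mat\'ern kernels they are quasi-uniform and attain the optimal rate.
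\end{abstract}

%--------------------
\section{Introduction}

We study the choice of nodes in kernel quadrature. Let $d\ge1$ and let $\Omega\subset\R^d$ be a convex body, that is, a compact convex set with interior points. For a probability measure $\mu$ on $\Omega$, we consider formulas
\begin{align}
\int_\Omega f\dd\mu\approx\sum_{j=1}^N w_j\,f(x_j)
\label{eq:quad}
\end{align}
for functions $f$ in the reproducing kernel Hilbert space of a kernel $K$. Once the set $X=\{x_1,\dots,x_N\}$ is fixed, the best weights solve a linear system with the matrix $\KK_X=(K(x_i,x_j))_{i,j}$. The difficulty therefore lies in choosing $X$.

One family of methods adds nodes one at a time. The $P$-greedy algorithm \cite{DSW} adds the node that makes $\det\KK_X$ largest. For Sobolev kernels it converges at the optimal rate \cite{SH} and its nodes are quasi-uniform \cite{WSH}.

Another family optimizes all nodes together. Its basic example is given by the Fekete points, which maximize $\det\KK_X$ and are known in statistics as maximum entropy designs \cite{SW}. For the Gaussian kernel on an interval, Karvonen, S\"arkk\"a and Tanaka \cite{KST} approximate the determinant by a logarithmic energy. Tanaka \cite{Tanaka} proposes Coulomb energies as substitutes for $d\ge2$ and minimizes them point by point. He tunes a regularization term experimentally to control the density of nodes near the boundary. His discussion leads to three questions.
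\begin{enumerate}
\item How large is the worst case error at the Fekete points?
\item Is optimization with respect to one point at a time enough?
\item How are the Fekete points distributed, that is, which density should a substitute energy reproduce?
\end{enumerate}

In this paper, we answer these questions for the determinant itself. The main results, Theorems~\ref{thm:main} and~\ref{thm:finite}, concern the third question. Under the regularity conditions of Section~\ref{sec:kernels}, the empirical measures of the Fekete points converge as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Fourier transform of $K$ & Example & Limit distribution\\
\hline
algebraic decay & Mat\'ern & uniform\\
rapid, subexponential decay & $\exp(-|\xi|^\beta)$, $0<\beta<1$ & uniform\\
exponential decay & inverse multiquadric & equilibrium measure in a tube\\
superexponential decay & Gaussian & equilibrium measure in $\CC^d$\\
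\hline
\end{tabular}
\end{center}
The last two limits are never uniform. In the setting of \cite{Tanaka}, the Gaussian kernel on $[0,1]^d$, the limit has the density $\prod_{k=1}^d(\pi\sqrt{x^{(k)}(1-x^{(k)})})^{-1}$ for every shape parameter. In the last three rows the law holds for all point-wise maximizers of the determinant. In the last two it also holds for the $P$-greedy points.

Theorems~\ref{thm:error} and~\ref{thm:sobolev} treat the first two questions. For any kernel, a point-wise maximizer with $2m$ nodes has at most twice the error of the best $m$ nodes, when the error is maximized over $\mu$. For Sobolev kernels of order $s$, it attains the optimal rate $N^{-s/d}$ for the Lebesgue measure.

The earlier results on the third question that we know of are univariate. Bos and Maier \cite{BM} gave evidence for a uniform limit for a class of non-smooth radial functions, and Bos and De Marchi \cite{BD} treated exponential and Gaussian functions. For smooth kernels, additional nodes near the boundary are known to improve error bounds \cite{RZ}. For polynomials in several variables, the limit distribution was found by Berman, Boucksom and Witt Nystr\"om \cite{BBW}, and we use their theorem. Our classes of kernels parallel those in Widom's work on eigenvalue asymptotics \cite{Widom}.

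We also borrow several methods. Counting localized functions is due to Landau \cite{Landau}, and density theorems of this type were applied to polynomial Fekete points in \cite{MO}. Section~\ref{sec:finite} adapts the tiling argument of Hardin and Saff \cite{HS}. The inequalities in Section~\ref{sec:error} are elementary and have close relatives in the theory of submatrices of maximal volume \cite{CM,GE,OZ}.

Section~\ref{sec:basic} fixes the notation and defines the limit measures. Section~\ref{sec:error} estimates the worst case error. Sections~\ref{sec:smooth} and~\ref{sec:finite} establish the limit distributions, and Section~\ref{sec:concl} discusses what remains open. The lemmas are proved in the appendices.

%--------------------
\section{Basic notions}
\label{sec:basic}

We write $\|f\|_A=\sup_A|f|$, $|A|$ for the Lebesgue measure of a set $A$, and $\nu_X=N^{-1}\sum_j\delta_{x_j}$. The space of polynomials of total degree at most $n$ is $\mathcal P_n$. Positive constants $c$ and $C$ may depend on all fixed data, but not on $N$ or on the function being estimated.

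\subsection{Worst case errors and maximizers of the determinant}

Let $K$ be a real, continuous, strictly positive definite kernel on a set containing $\Omega$. Let $\HH$ be its complex reproducing kernel Hilbert space, and put $K_x=K(\cdot,x)$. For a set $X\subset\Omega$ of $N$ points, let $u_i\in\mathrm{span}\{K_{x_j}\}$ satisfy $u_i(x_j)=\delta_{ij}$. The power function $P_X(x)$ is the distance from $K_x$ to this span. We recall that
\begin{gather}
\det\KK_{X\cup\{x\}}=P_X(x)^2\det\KK_X,\qquad
\|u_i\|_\HH^2=(\KK_X^{-1})_{ii}=P_{X\setminus\{x_i\}}(x_i)^{-2},
\label{eq:schur}\\
\Big|f(x)-\sum_i f(x_i)u_i(x)\Big|\le P_X(x)\|f\|_\HH .
\label{eq:interp}
\end{gather}
The optimal weights in \eqref{eq:quad} are $w_i^*=\int u_i\dd\mu$, and their worst case error is
\[
e^{\mathrm{wor}}(X;\mu)=\sup\Big\{\Big|\int f\dd\mu\Big| : \|f\|_\HH\le1,\ f|_X=0\Big\}.
\]
Its supremum over all probability measures on $\Omega$ is $E(X):=\|P_X\|_\Omega$. We compare it with the widths
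\[
\sigma_m=\inf_{\dim V\le m}\ \sup_{x\in\Omega}\mathrm{dist}(K_x,V)
=\inf_{\dim V\le m}\ \sup\{\|f\|_\Omega : \|f\|_\HH\le1,\ f\perp V\}.
\]
Every set $Y$ of $m$ points satisfies $E(Y)\ge\sigma_m$.

Let $D_N=D_N(\Omega)$ be the maximum of $\det\KK_X$ over the $N$-point subsets of $\Omega$. A set attaining it is a \emph{Fekete set}. We use two weaker notions.
\begin{itemize}
\item For $\gamma\ge1$, a set is a \emph{point-wise $\gamma$-maximizer} if replacing one node by any point of $\Omega$ multiplies the determinant by at most $\gamma^2$. The number $\gamma$ is always independent of $N$.
\item A sequence $(X_N)$ of $N$-point sets is \emph{near-Fekete} if $\det\KK_{X_N}\ge N^{-CN}D_N$ for all large $N$.
\end{itemize}
The \emph{$P$-greedy sets} are $Y_0=\emptyset$ and $Y_{j+1}=Y_j\cup\{y\}$, where $y$ maximizes $P_{Y_j}$ on $\Omega$.

\subsection{Four classes of kernels}
\label{sec:kernels}

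For the limit theorems we assume that
\[
K(x,y)=(2\pi)^{-d}\int_{\R^d}e^{i\xi\cdot(x-y)}S(\xi)\dd\xi,\qquad S(\xi)=e^{-2\psi(|\xi|)},
\]
where $S$ is integrable and $\psi$ is continuous and nondecreasing on $(0,\infty)$. We take $\HH$ on all of $\R^d$, so that $\|f\|_\HH^2=(2\pi)^{-d}\int|\hat f|^2/S$. This does not change the worst case errors. We distinguish the following cases, with limits taken at infinity.
\begin{itemize}
\item[(K1)] $S$ is bounded and $|\xi|^{2s}S(\xi)\to1$ for some $s>d/2$.
\item[(K2)] $\psi(r)/r\to0$, and $\psi(\lambda r)-\psi(r)\to\infty$ for every $\lambda>1$.
\item[(K3)] $\psi(r)/r\to a\in(0,\infty)$.
\item[(K4)] $(\psi(2r)-\psi(r))/r\to\infty$.
\end{itemize}
The Mat\'ern kernels satisfy (K1) after multiplication by a constant. The kernel $(\ell^2+|x-y|^2)^{-\beta}$ with $\ell,\beta>0$ satisfies (K3) with $a=\ell/2$. The Gaussian kernels satisfy (K4). We put $a=0$ in cases (K1) and (K2), and $a=\infty$ in case (K4).

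\subsection{The limit measures}

Let $\mu_0$ be the normalized Lebesgue measure on $\Omega$. For a locally bounded plurisubharmonic (psh) function $v$, let $\MA(v)=(\frac i\pi\partial\bar\partial v)^d$ be its Monge--Amp\`ere measure. Let $\mathcal L$ be the class of psh functions on $\CC^d$ with $v\le\log(1+|z|)+O(1)$. The extremal function
\[
V_\Omega=\sup\{v\in\mathcal L : v\le0\text{ on }\Omega\}
\]
of a convex body is continuous, and $\mu_\infty=\MA(V_\Omega)$ is a probability measure on $\Omega$. It is called the equilibrium measure. For a box it is the product of the arcsine measures of the sides \cite{BT,Klimek}.

For a convex open set $G\subset\CC^d$ containing $\Omega$, put
\[
h_G=\sup\{v\text{ psh on }G : v\le1\text{ on }G,\ v\le0\text{ on }\Omega\},\qquad m_G=\MA(h_G)|_\Omega .
\]
For $0<a<\infty$ we define
\[
T_a=\{z\in\CC^d : |\Im z|<a\},\qquad c_a=m_{T_a}(\Omega),\qquad \mu_a=m_{T_a}/c_a .
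\]
The next lemma, proved in Appendix~\ref{sec:pluri}, justifies this definition.

\begin{lem}
\label{lem:measures}
The function $h_G$ is psh. For $0<a<\infty$ we have $c\,\mu_\infty\le m_{T_a}\le C\mu_\infty$. For $0<a\le\infty$ we have $\mu_a\ne\mu_0$.
\end{lem}

For example, let $\Omega=[-1,1]$. The conformal map $\tanh(\pi z/(4a))$ of $T_a$ onto the disc shows that the density of $\mu_a$ is proportional to $(\cosh(\pi/a)-\cosh(\pi x/a))^{-1/2}$.

%--------------------
\section{Worst case error at point-wise maximizers}
\label{sec:error}

\subsection{General kernels}

\begin{lem}
\label{lem:widths}
For every $N$-point set $X\subset\Omega$ and $0\le m<N$, we have
\begin{align}
\max_i\|u_i\|_\HH\ge\frac{N-m}{N\sigma_m}.
\label{eq:maxu}
\end{align}
Moreover,
\begin{align}
\prod_{j=0}^{N-1}\sigma_j^2\le\det\KK_{Y_N}\le D_N\le N^N\prod_{j=0}^{N-1}\sigma_j^2 .
\label{eq:product}
\end{align}
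In particular, the $P$-greedy sets form a near-Fekete sequence.
\end{lem}

\begin{thm}
\label{thm:error}
Let $X$ be a point-wise $\gamma$-maximizer with $N$ points. Then
\begin{align}
e^{\mathrm{wor}}(X;\mu)\le E(X)\le\gamma\,\frac N{N-m}\,\sigma_m\qquad(0\le m<N).
\label{eq:error}
\end{align}
Moreover, $|w_i^*|\le\|u_i\|_\Omega\le\gamma$ and $\|u_i\|_\HH\le\gamma/E(X)$ for every $i$.
\end{thm}

\begin{proof}
Write $K_x=\sum_ju_j(x)K_{x_j}+r$, where $r$ is orthogonal to all $K_{x_j}$ and has norm $P_X(x)$. With $X'=X\setminus\{x_i\}$, this gives
$P_{X'}(x)^2=u_i(x)^2P_{X'}(x_i)^2+P_X(x)^2$. By \eqref{eq:schur},
\begin{align}
\frac{\det\KK_{X'\cup\{x\}}}{\det\KK_X}=u_i(x)^2+P_X(x)^2\|u_i\|_\HH^2 .
\label{eq:exchange}
\end{align}
Each term on the right is at most $\gamma^2$, which proves the bounds for $u_i$. Inequality \eqref{eq:error} then follows from \eqref{eq:maxu}.
\end{proof}

Algorithm~\ref{alg:exchange}, an exchange method as in \cite{GE}, produces such sets. By \eqref{eq:product} it stops after at most $N\log N/(2\log\gamma)$ replacements. Each step requires only searches over a single point of $\Omega$.

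\begin{algorithm}[ht]
\caption{Point-wise maximization of the determinant}
\label{alg:exchange}
\begin{algorithmic}[1]
\REQUIRE $N$ and a tolerance $\gamma>1$
\STATE $X\leftarrow Y_N$
\WHILE{the value \eqref{eq:exchange} exceeds $\gamma^2$ for some $i$ and $x\in\Omega$}
\STATE $x_i\leftarrow x$
\ENDWHILE
\RETURN $X$
\end{algorithmic}
\end{algorithm}

\subsection{Sobolev kernels}

Assume (K1), so that $\HH=H^s(\R^d)$ with an equivalent norm. Put $\kappa=2s/d-1$ and $h(X)=\max_{x\in\Omega}\mathrm{dist}(x,X)$. If $f|_X=0$ and $h(X)$ is small, the sampling inequalities \cite{ALT} state that
\begin{align}
\|f\|_{L^2(\Omega)}\le C\,h(X)^s\|f\|_\HH,\qquad \|f\|_\Omega\le C\,h(X)^{s-d/2}\|f\|_\HH .
\label{eq:sampling}
\end{align}
Applying the second inequality to a grid gives the first bound below. Testing with a smooth bump in a largest ball without nodes gives the second, for every $N$-point set $X$:
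\begin{align}
\sigma_m\le C(m+1)^{-\kappa/2},\qquad E(X)\ge c\,h(X)^{s-d/2}\ge cN^{-\kappa/2}.
\label{eq:sobwidth}
\end{align}

\begin{thm}
\label{thm:sobolev}
Assume (K1). Every point-wise $\gamma$-maximizer $X$ with $N$ points satisfies
\[
h(X)\le CN^{-1/d},\qquad \min_{i\ne j}|x_i-x_j|\ge cN^{-1/d},\qquad
e^{\mathrm{wor}}(X;\mu)\le C\|g\|_{L^2(\Omega)}N^{-s/d},
\]
where $\mathrm d\mu=g\dd x$. For $\mu=\mu_0$ the last rate is known to be optimal \cite{Novak}.
\end{thm}

\begin{proof}
Theorem~\ref{thm:error} with $m=\lfloor N/2\rfloor$ and \eqref{eq:sobwidth} give the first bound. The third follows from \eqref{eq:sampling}.

For the second, put $h=N^{-1/d}$ and fix $0<\alpha<\min\{1,s-d/2\}$. Theorem~\ref{thm:error} and \eqref{eq:sobwidth} give $\|u_i\|_\Omega\le\gamma$ and $\|u_i\|_\HH\le Ch^{d/2-s}$. The Sobolev embedding and the interpolation inequality for H\"older norms on $\Omega$ yield
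\[
[u_i]_{C^\alpha(\Omega)}\le C\big(h^{-\alpha}\|u_i\|_\Omega+h^{s-d/2-\alpha}\|u_i\|_\HH\big)\le Ch^{-\alpha}.
\]
Since $u_i(x_i)-u_i(x_j)=1$, we obtain $|x_i-x_j|\ge ch$.
\end{proof}

%--------------------
\section{Limit distribution for infinitely smooth kernels}
\label{sec:smooth}

\subsection{A lower bound for the number of nodes in a region}

We first show that a region contains about as many nodes as there are independent functions of moderate norm concentrated on it. We call a positive sequence $(\epsilon_N)$ \emph{negligible} if $N^A\epsilon_N\to0$ for every $A$.

\begin{thm}
\label{thm:criterion}
Let $U\subset\R^d$ be open, let $0<\theta\le1$, and let $(\epsilon_N)$ be negligible. Suppose that for each large $N$ there is a subspace $W\subset\HH$ with $\dim W\ge\theta N$ and
\begin{align}
\|f\|_{\Omega\setminus U}\le\epsilon_N\|f\|_\Omega\qquad(f\in W).
\label{eq:L0}
\end{align}
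Then $\liminf\nu_{X_N}(U)\ge\theta$ in each of the following situations.
\begin{itemize}
\item[(a)] The sequence $(X_N)$ is near-Fekete or consists of point-wise $\gamma$-maximizers, and
\begin{align}
\sigma_{N-1}\|f\|_\HH\le\epsilon_N\|f\|_\Omega\qquad(f\in W).
\label{eq:La}
\end{align}
\item[(b)] The sets $X_N$ are point-wise $\gamma$-maximizers, and for some fixed $\eta\in(0,1)$,
\begin{align}
\sigma_{\lfloor(1-\eta)N\rfloor}\|f\|_\HH\le o(\sqrt N)\,\|f\|_{L^2(\Omega)}\qquad\text{uniformly for }f\in W.
\label{eq:Lb}
\end{align}
\end{itemize}
\end{thm}

\begin{proof}
Suppose that $\nu_X(U)\le\theta-\delta$ for $X=X_N$, some $\delta>0$, and infinitely many $N$. Then $W$ has a subspace $W'$ of dimension $k=\lceil\delta N\rceil\le N$ whose elements vanish on $X\cap U$. By \eqref{eq:L0},
\[
\|f\|_X\le\epsilon_N\|f\|_\Omega\qquad(f\in W').
\]
Either of \eqref{eq:La} and \eqref{eq:Lb} shows that restriction to $\Omega$ is injective on $W'$.

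Let $X$ be a point-wise $\gamma$-maximizer. By \eqref{eq:interp} and Theorem~\ref{thm:error},
\begin{align}
\|f\|_\Omega\le\gamma N\epsilon_N\|f\|_\Omega+\gamma\frac N{N-m}\sigma_m\|f\|_\HH\qquad(f\in W',\ m<N).
\label{eq:contra}
\end{align}
In case (a), this is impossible for $m=N-1$, $f\ne0$ and large $N$. In case (b), take an $L^2(\Omega)$-orthonormal basis $(e_j)$ of $W'$ and a point $x\in\Omega$ with $\sum_j|e_j(x)|^2\ge k/|\Omega|$. The function $f=\sum_j\overline{e_j(x)}e_j$ satisfies $\|f\|_\Omega\ge c\sqrt N\|f\|_{L^2(\Omega)}$. It contradicts \eqref{eq:contra} for $m=\lfloor(1-\eta)N\rfloor$.

Now let $(X_N)$ be near-Fekete and assume \eqref{eq:La}. Put $\tau=\sigma_{N-1}$. For a finite set $Z\subset\Omega$, define an operator $A_Z$ on $\HH$ by
\[
\langle A_Zf,f\rangle_\HH=\|f\|_\HH^2+\tau^{-2}\sum_{z\in Z}|f(z)|^2 .
\]
It differs from the identity by an operator of finite rank, and
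\begin{align}
\det A_Z=\det(I+\tau^{-2}\KK_Z)=\sum_{Z'\subset Z}\tau^{-2\#Z'}\det\KK_{Z'} .
\label{eq:minors}
\end{align}
Choose a set $Y\subset\Omega$ of $k$ points maximizing $|\det(f_i(y_j))|$ for a basis $(f_i)$ of $W'$. Cramer's rule gives $\|f\|_\Omega\le N\|f\|_Y$ on $W'$. Hence, for $f\in W'$,
\[
\langle A_Xf,f\rangle_\HH\le2N\epsilon_N^2\tau^{-2}\|f\|_\Omega^2\le2N^3\epsilon_N^2\langle A_{X\cup Y}f,f\rangle_\HH .
\]
Since $A_{X\cup Y}\ge A_X$ on all of $\HH$, the min-max principle gives
\begin{align}
\frac{\det A_{X\cup Y}}{\det A_X}\ge(2N^3\epsilon_N^2)^{-k}.
\label{eq:gain}
\end{align}
The product $\prod_{j<l}(\sigma_j/\tau)^2$ is largest for $l=N$. Therefore \eqref{eq:product} and \eqref{eq:minors} give
\[
\det A_{X\cup Y}\le4^N(2N)^{2N}\tau^{-2N}D_N,\qquad
\det A_X\ge\tau^{-2N}\det\KK_X\ge N^{-CN}\tau^{-2N}D_N .
\]
Thus the left side of \eqref{eq:gain} is at most $N^{CN}$. This is a contradiction, because $k\ge\delta N$ and $(\epsilon_N)$ is negligible.
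\end{proof}

\subsection{Localized functions and the limit theorem}

The following lemmas supply the spaces $W$. Their proofs are in Appendix~\ref{sec:proofs}.

\begin{lem}
\label{lem:K2}
Assume (K2). Let $U'\Subset U\subset\Omega$ be concentric open cubes with sides parallel to the axes, and let $0<\theta<\mu_0(U')$. Then there are spaces $W$ of dimension at least $\theta N$ satisfying \eqref{eq:L0} and \eqref{eq:Lb}. They also satisfy \eqref{eq:La} if
\begin{align}
\frac{\psi(\lambda r)-\psi(r)}{\log r}\to\infty\qquad\text{for every }\lambda>1.
\label{eq:fast}
\end{align}
\end{lem}

\begin{lem}
\label{lem:K3}
Assume (K3). Let $U'\Subset U$ be concentric open balls centered in $\Omega$, and let $0<\theta<\mu_a(U')$. Then there are spaces $W$ of dimension at least $\theta N$ satisfying \eqref{eq:L0} and \eqref{eq:La}. Moreover, $-\log\sigma_N\sim(d!\,N/c_a)^{1/d}$.
\end{lem}

\begin{lem}
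\label{lem:K4}
Assume (K4). Let $U'\Subset U$ be concentric open balls centered in $\Omega$, and let $0<\theta<\mu_\infty(U')$. Then there are spaces $W$ of dimension at least $\theta N$ satisfying \eqref{eq:L0} and \eqref{eq:La}.
\end{lem}

\begin{thm}
\label{thm:main}
Assume (K2), (K3) or (K4), and let $a\in[0,\infty]$ be as in Section~\ref{sec:kernels}.
\begin{enumerate}
\item If the sets $X_N$ are point-wise $\gamma$-maximizers, in particular if they are Fekete sets, then $\nu_{X_N}\to\mu_a$ weakly. In case (K3) we also have
\[
E(X_N)=\exp\Big(-(1+o(1))\,(d!\,N/c_a)^{1/d}\Big).
\]
\item The convergence $\nu_{X_N}\to\mu_a$ holds for every near-Fekete sequence, in particular for the $P$-greedy sets, provided that \eqref{eq:fast} holds in case (K2).
\end{enumerate}
\end{thm}

\begin{proof}
Let $\nu$ be a weak limit point of $(\nu_{X_N})$. Theorem~\ref{thm:criterion} and the lemmas give $\nu(\overline U)\ge\mu_a(U')$ for all the pairs $U'\Subset U$ considered there. Let both sets shrink to a closed ball $B$ centered in $\Omega$ or, in case (K2), to a closed cube $B$ in the interior of $\Omega$. We obtain $\nu(B)\ge\mu_a(B)$. The differentiation theorem for Radon measures gives $\nu\ge\mu_a$. Both are probability measures, so they are equal.

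The formula for the error follows from Lemma~\ref{lem:K3} and $\sigma_N\le E(X_N)\le\gamma N\sigma_{N-1}$.
\end{proof}

\begin{rem}
The asymptotic formula for $\sigma_N$ in Lemma~\ref{lem:K3} is a version for tubes of the solution of Kolmogorov's width problem \cite{BN,Nivoche}. Our proof derives it from the weighted theorem of \cite{BBW}, which also provides the localized functions.
\end{rem}

%--------------------
\section{Limit distribution for kernels of finite smoothness}
\label{sec:finite}

Assume (K1). The density of the nodes now affects $\log\det\KK_X$ only at order $N$, so we determine the maximum to this order. For a convex body $A$, put
\[
F_N(A)=\frac1N\log D_N(A)+\kappa\log N,\qquad C_{s,d}=\limsup_{N\to\infty}F_N([0,1]^d).
\]

\begin{lem}
\label{lem:scaling}
The sequence $NF_N(A)$ has bounded increments. The number $C_{s,d}$ is finite and depends only on $s$ and $d$. For each $\lambda>0$,
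\[
F_N([0,\lambda]^d)=F_N([0,1]^d)+\kappa\log\lambda^d+o(1).
\]
\end{lem}

\begin{lem}
\label{lem:tiling}
We have $\liminf F_N(\Omega)\ge C_{s,d}+\kappa\log|\Omega|$.
\end{lem}

\begin{thm}
\label{thm:finite}
Assume (K1). Then
\begin{align}
\log D_N(\Omega)=-\Big(\frac{2s}d-1\Big)N\log\frac N{|\Omega|}+C_{s,d}\,N+o(N).
\label{eq:expansion}
\end{align}
If $\det\KK_{X_N}\ge e^{-o(N)}D_N$, in particular if the $X_N$ are Fekete sets, then $\nu_{X_N}\to\mu_0$ weakly.
\end{thm}

\begin{proof}
Partition $\R^d$ into half-open cubes of side $\lambda$, and let $Q_1,\dots,Q_n$ be those that meet $\Omega$. Then $n\lambda^d\to|\Omega|$ as $\lambda\to0$. Put $\theta_l=\nu_{X_N}(Q_l)$. By Lemma~\ref{lem:scaling}, for every $\epsilon>0$ and all $k\ge1$,
\[
\log D_k(\overline{Q_l})\le k\big(C_{s,d}+\epsilon+\kappa\log(\lambda^d/k)\big)+C_{\epsilon,\lambda}.
\]
Fischer's inequality states that $\det\KK_{X_N}\le\prod_l\det\KK_{X_N\cap Q_l}$. For fixed $\lambda$ it follows that
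\[
\frac1N\log\det\KK_{X_N}+\kappa\log N\le C_{s,d}+\kappa\log(n\lambda^d)-\kappa\sum_l\theta_l\log(n\theta_l)+o(1).
\]
The last sum is a relative entropy and hence is nonnegative. Taking Fekete sets, letting $\lambda\to0$, and using Lemma~\ref{lem:tiling}, we obtain \eqref{eq:expansion}.

For any sequence as in the statement, the same inequality and Pinsker's inequality give
\[
\limsup_{N\to\infty}\Big(\sum_l\Big|\theta_l-\frac1n\Big|\Big)^2\le2\log\frac{n\lambda^d}{|\Omega|}.
\]
The right side tends to zero with $\lambda$, and the uniform measure on $\bigcup_lQ_l$ tends to $\mu_0$. This proves the weak convergence.
\end{proof}

\begin{rem}
Theorem~\ref{thm:finite} does not extend to the $P$-greedy sets. For $K(x,y)=e^{-|x-y|}$ on $[0,1]$, the greedy algorithm started at $0$ chooses $1$ and then bisects a longest gap. If ties are resolved from left to right, then for $N\approx3\cdot2^j$ the left half contains about twice as many nodes as the right half.
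\end{rem}

%--------------------
\section{Concluding remarks}
\label{sec:concl}

We have shown that, within the classes (K1)--(K4), the Fekete points are asymptotically uniform exactly when the kernel is not analytic. This identifies the density that a substitute energy such as that of \cite{Tanaka} must produce in order to imitate them.

The right density alone is not sufficient. For example, let $d\ge2$ and $\psi(r)=r^\beta$ with $0<\beta<1$, and define $R$ as in the proof of Lemma~\ref{lem:K2}. By \eqref{eq:K2width} and Theorem~\ref{thm:error}, point-wise maximizers satisfy $-\log E(X)\ge(1-o(1))R^\beta$. Now scale a fixed lattice so that $N$ of its points lie in $\Omega$. Its shortest reciprocal vector $k$ has $|k|/2\sim\Delta^{1/d}R$, where $\Delta<1$ is the packing density of the reciprocal lattice. The product of $\sin(k\cdot x/2)$ and a fixed band-limited Schwartz function vanishes on the lattice. Testing with it gives $-\log E(X)\le(\Delta^{\beta/d}+o(1))R^\beta$. Thus every lattice has a strictly worse exponent.

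Several questions remain. For infinitely smooth kernels, our optimality statement concerns the supremum over $\mu$, and nodes adapted to one measure can do better. Our point-wise maximizers allow a node to move anywhere in $\Omega$, and we prove nothing about local maxima reached by small gradient steps. Finally, we have not determined the constant $C_{s,d}$ or the speed of convergence to $\mu_a$.

%--------------------
\begin{thebibliography}{99}
\small
\bibitem{ALT} R.~Arcang\'eli, M.~C.~L\'opez de Silanes, J.~J.~Torrens, An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing, Numer. Math. 107 (2007).
\bibitem{BN} O.~F.~Bandtlow, S.~Nivoche, New solution of a problem of Kolmogorov on width asymptotics in holomorphic function spaces, J. Eur. Math. Soc. 24 (2022).
\bibitem{BT} E.~Bedford, B.~A.~Taylor, The complex equilibrium measure of a symmetric convex set in $\R^n$, Trans. Amer. Math. Soc. 294 (1986).
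\bibitem{BBW} R.~Berman, S.~Boucksom, D.~Witt Nystr\"om, Fekete points and convergence towards equilibrium measures on complex manifolds, Acta Math. 207 (2011).
\bibitem{BBCL} T.~Bloom, L.~Bos, J.-P.~Calvi, N.~Levenberg, Polynomial interpolation and approximation in $\CC^d$, arXiv:1111.6418.
\bibitem{BD} L.~Bos, S.~De Marchi, On optimal points for interpolation by univariate exponential functions, Dolomites Res. Notes Approx. 4 (2011).
\bibitem{BM} L.~Bos, U.~Maier, On the asymptotics of Fekete-type points for univariate radial basis interpolation, J. Approx. Theory 119 (2002).
\bibitem{CM} A.~\c{C}ivril, M.~Magdon-Ismail, On selecting a maximum volume sub-matrix of a matrix and related problems, Theoret. Comput. Sci. 410 (2009).
\bibitem{DSW} S.~De Marchi, R.~Schaback, H.~Wendland, Near-optimal data-independent point locations for radial basis function interpolation, Adv. Comput. Math. 23 (2005).
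\bibitem{GE} M.~Gu, S.~C.~Eisenstat, Efficient algorithms for computing a strong rank-revealing QR factorization, SIAM J. Sci. Comput. 17 (1996).
\bibitem{GZ} V.~Guedj, A.~Zeriahi, Degenerate Complex Monge--Amp\`ere Equations, EMS, 2017.
\bibitem{HS} D.~P.~Hardin, E.~B.~Saff, Minimal Riesz energy point configurations for rectifiable $d$-dimensional manifolds, Adv. Math. 193 (2005).
\bibitem{KST} T.~Karvonen, S.~S\"arkk\"a, K.~Tanaka, Kernel-based interpolation at approximate Fekete points, Numer. Algorithms 87 (2021).
\bibitem{Klimek} M.~Klimek, Pluripotential Theory, Oxford University Press, 1991.
\bibitem{Landau} H.~J.~Landau, Necessary density conditions for sampling and interpolation of certain entire functions, Acta Math. 117 (1967).
\bibitem{MO} J.~Marzo, J.~Ortega-Cerd\`a, Equidistribution of Fekete points on the sphere, Constr. Approx. 32 (2010).
\bibitem{Nivoche} S.~Nivoche, Proof of a conjecture of Zahariuta concerning a problem of Kolmogorov on the $\epsilon$-entropy, Invent. Math. 158 (2004).
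\bibitem{Novak} E.~Novak, Deterministic and Stochastic Error Bounds in Numerical Analysis, Springer, 1988.
\bibitem{OZ} A.~I.~Osinsky, N.~L.~Zamarashkin, Pseudo-skeleton approximations with better accuracy estimates, Linear Algebra Appl. 537 (2018).
\bibitem{RZ} C.~Rieger, B.~Zwicknagl, Improved exponential convergence rates by oversampling near the boundary, Constr. Approx. 39 (2014).
\bibitem{SH} G.~Santin, B.~Haasdonk, Convergence rate of the data-independent $P$-greedy algorithm in kernel-based approximation, Dolomites Res. Notes Approx. 10 (2017).
\bibitem{SW} M.~C.~Shewry, H.~P.~Wynn, Maximum entropy sampling, J. Appl. Stat. 14 (1987).
\bibitem{Tanaka} K.~Tanaka, Kernel quadrature by applying a point-wise gradient descent method to discrete energies, arXiv:2102.10887.
\bibitem{WSH} T.~Wenzel, G.~Santin, B.~Haasdonk, A novel class of stabilized greedy kernel approximation algorithms: convergence, stability and uniform point distribution, J. Approx. Theory 262 (2021).
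\bibitem{Widom} H.~Widom, Asymptotic behavior of the eigenvalues of certain integral equations, I: Trans. Amer. Math. Soc. 109 (1963); II: Arch. Rational Mech. Anal. 17 (1964).
\end{thebibliography}

\appendix

%--------------------
\section{Extremal functions of tubes}
\label{sec:pluri}

We use three known results.
\begin{itemize}
\item[(P1)] (\cite{BBW}; see \cite[Theorem 13]{BBCL}.) Let $\Gamma\subset\CC^d$ be compact and non-pluripolar, and let $q$ be continuous on $\Gamma$. Let $\{z_i\}\subset\Gamma$ maximize the modulus of the Vandermonde determinant of $\mathcal P_n$ multiplied by $e^{-n\sum_iq(z_i)}$. Then their empirical measures converge weakly to $\MA(V_{\Gamma,q}^*)$. Here $V_{\Gamma,q}=\sup\{v\in\mathcal L: v\le q\text{ on }\Gamma\}$, and the star denotes upper semicontinuous regularization.

\item[(P2)] If $v\le w$ are locally bounded and psh near $\Omega$, and $v=w$ on $\Omega$, then $\MA(v)\le\MA(w)$ on $\Omega$. This follows from Demailly's inequality $\MA(\max\{v,w\})\ge1_{\{v\ge w\}}\MA(v)$ \cite[Chapter 3]{GZ}.

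\item[(P3)] (Bernstein--Walsh--Siciak; see \cite[Theorem 5]{BBCL}.) Let $B\subset\CC^d$ be compact and convex with interior points, and let $O\supset B$ be open. There is $c>0$ such that every holomorphic function $f$ on $O$ satisfies $\min_{p\in\mathcal P_n}\|f-p\|_B=O(e^{-cn})$.
\end{itemize}
By maximality, the Lagrange polynomials of the points in (P1) satisfy
\begin{align}
|\ell_i(z)|\le e^{n(q(z)-q(z_i))}\qquad(z\in\Gamma).
\label{eq:lagrange}
\end{align}
Put $L_0=\max_\Omega|x|$. For $b>0$ and $L\ge\max\{b,2L_0\}$, let
\[
G(b,L)=\{z\in\CC^d : |\Im z|<b,\ |\Re z|<L\}.
\]

\begin{lem}
\label{lem:model}
Let $G=G(b,L)$ and let $M\ge12L/b$ be an integer. Then $h_G$ is psh and $h_G\le MV_\Omega$. For each positive integer $t$ there are interpolation points $z_i\in\Omega\cup\partial G$ for $\mathcal P_{Mt}$ whose Lagrange polynomials satisfy
\[
\|\ell_i\|_\Omega\le1,\quad\|\ell_i\|_{\overline G}\le e^t\quad(z_i\in\Omega),\qquad\qquad
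\|\ell_i\|_\Omega\le e^{-t}\quad(z_i\in\partial G).
\]
Moreover, $d!\,t^{-d}\sum_{z_i\in\Omega}\delta_{z_i}\to m_G$ weakly as $t\to\infty$.
\end{lem}

\begin{proof}
The convex function $w_0(z)=2\max\{|\Re z|/L,|\Im z|/b\}-1$ is nonpositive on $\Omega$ and equals $1$ on $\partial G$. The function $w_1(z)=M\log(|z|/(2L))$ is negative on $\overline G$ and exceeds $w_0$ for $|z|=6L$. Put $w=\max\{w_0,w_1\}$ for $|z|<6L$ and $w=w_1$ elsewhere. Then $w/M\in\mathcal L$.

Let $\Gamma=\Omega\cup\partial G$, with $q=0$ on $\Omega$ and $q=1/M$ on $\partial G$. If $v$ is a competitor for $h_G$, then $\max\{v,w\}$, extended by $w$ outside $G$, is psh. After division by $M$ it is a competitor for $V_{\Gamma,q}$. Conversely, by the maximum principle, $M$ times a competitor for $V_{\Gamma,q}$ is a competitor for $h_G$. Hence
\[
h_G=MV_{\Gamma,q}\le MV_\Omega\quad\text{on }G.
\]
Since $V_\Omega$ is continuous, the psh function $h_G^*$ vanishes on $\Omega$, and so $h_G^*=h_G$.

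Now apply (P1) and \eqref{eq:lagrange} with $n=Mt$. The set $\Omega$ is open and closed in $\Gamma$, the limit measure restricted to it is $M^{-d}m_G$, and $\dim\mathcal P_n\sim(Mt)^d/d!$. This gives the remaining assertions.
\end{proof}

Any convex open set $G'\supset\Omega$ can be treated in the same way. Indeed, choose a bounded convex open set $G$ with $\Omega\subset G\subset G'$, take for $w_0$ an affine function of its Minkowski functional, and take $L$ and $M$ large. Then $h_{G'}\le h_G\le MV_\Omega$ near $\Omega$, so $h_{G'}$ is psh.

\begin{lem}
\label{lem:compare}
Let $0<b_-<a<b_+$ and $\rho=b_-/b_+$. For all large $L$,
\[
m_{T_a}\le m_{G(b_-,L)}\le\rho^{-d}m_{T_a},\qquad m_{G(b_+,L)}\ge\rho^dm_{T_a}.
\]
\end{lem}

\begin{proof}
Put $T=T_{b_+}$ and $G=G(b_-,L)$. For every unit vector $\omega\in\R^d$, the functions
\[
\frac{|\Im z|}{b_+}\qquad\text{and}\qquad1-\Re\exp\Big(-\frac{\pi(\omega\cdot z-L_0)}{2b_+}\Big)
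\]
are competitors for $h_T$. Hence $h_T\ge\rho$ on $T\setminus G$ if $L$ is large. The function $\max\{\rho h_G,h_T\}$, extended by $h_T$ outside $G$, is then also a competitor. Therefore $\rho h_G\le h_T$, and (P2) gives $m_G\le\rho^{-d}m_T$.

By (P2), enlarging a domain decreases its measure. Thus $m_T\le m_{T_a}\le m_G$ and $m_T\le m_{G(b_+,L)}$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:measures}]
Plurisubharmonicity was shown above. For $G=G(b_-,L)$ we have $V_\Omega/\|V_\Omega\|_G\le h_G\le MV_\Omega$. So (P2) and Lemma~\ref{lem:compare} give the two-sided bound.

Let $B$ be the smallest coordinate box containing $\Omega$. By (P2), $\mu_\infty\ge\MA(V_B)$ on $\Omega$. The arcsine density of $\MA(V_B)$ is unbounded on $\Omega$, because $\Omega$ touches $\partial B$. Hence $\mu_a\ne\mu_0$ for $a>0$.
\end{proof}

%--------------------
\section{Proofs}
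\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:widths}]
Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $\KK_X$. By the Eckart--Young theorem,
\[
\sum_{j>m}\lambda_j=\min_{\dim V\le m}\sum_i\mathrm{dist}(K_{x_i},V)^2\le N\sigma_m^2 .
\]
The Cauchy--Schwarz inequality now gives
\[
\sum_i\|u_i\|_\HH^2=\operatorname{tr}\KK_X^{-1}\ge\sum_{j>m}\lambda_j^{-1}\ge\frac{(N-m)^2}{N\sigma_m^2},
\]
which implies \eqref{eq:maxu}. We also have $\lambda_{j+1}\le N\sigma_j^2$, which gives the upper bound in \eqref{eq:product}. The lower bound follows from $\det\KK_{Y_N}=\prod_{j<N}E(Y_j)^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:K2}]
Define $R$ by $N=(2\pi)^{-d}|\Omega|\,|\{|\xi|\le R\}|$, and fix $\rho\in(0,1)$. For concentric cubes $Q'\Subset Q$, let $\chi$ be the indicator function of a strictly intermediate cube convolved with the Gaussian density of covariance $R^{-1}I$. Then $0\le\chi\le1$ and
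\begin{align}
\|1-\chi\|_{Q'}\le Ce^{-cR},\qquad
\chi(x)\le Ce^{-cR(1+|x|^2)}\ \ (x\notin Q),\qquad
|\hat\chi(\xi)|\le Ce^{-|\xi|^2/(2R)}.
\label{eq:cutoff}
\end{align}

\emph{Widths.} Fix $\rho'\in(\rho,1)$. Cover $\Omega$ by finitely many cubes $Q_l'$, with concentric cubes $Q_l\Supset Q_l'$ satisfying $(\rho')^d\sum_l|Q_l|<|\Omega|$. Let $\chi_l$ be the corresponding cutoffs. For $\|f\|_\HH\le1$, write $f=f_0+f_1$, where $\hat f_0$ is the restriction of $\hat f$ to $|\xi|\le\rho R$. Then $\|\hat f_0\|_{L^1}\le C$. Since $\psi(2r)-\psi(r)\to\infty$, summation over dyadic shells gives
\[
\|f_1\|_\Omega^2\le C\int_{|\xi|>\rho R}S\le CNe^{-2\psi(\rho R)}.
\]
By \eqref{eq:cutoff}, the periodization of $\chi_lf_0$ with period cell $Q_l$ differs from $f_0$ by at most $Ce^{-cR}$ on $Q_l'$. Its Fourier coefficients at the frequencies $|k|>\rho'R$ have absolute sum at most $Ce^{-cR}$.

The remaining coefficients, for all $l$, are continuous linear functionals of $f$. Their number is at most $(1-\eta)N$ for some fixed $\eta\in(0,1)$ and all large $N$. If they vanish, then $\|f_0\|_\Omega\le Ce^{-cR}$. Since $\psi(r)=o(r)$, we conclude that
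\begin{align}
\sigma_{\lfloor(1-\eta)N\rfloor}\le C\sqrt N\,e^{-\psi(\rho R)}.
\label{eq:K2width}
\end{align}

\emph{Localized functions.} Let $\chi$ be the cutoff for $U'\Subset U$. Let $W$ consist of the functions $f=\chi g$, where $g$ is a trigonometric polynomial with period cell $U'$ and frequencies $|k|\le\rho^3R$. Then $\dim W\sim\rho^{3d}\mu_0(U')N$, which exceeds $\theta N$ if $\rho$ is close to $1$. Periodicity and \eqref{eq:cutoff} give \eqref{eq:L0} and
\[
\|f\|_{L^2(\R^d)}\le C\|g\|_{L^2(U')}\le C\|f\|_{L^2(\Omega)}.
\]
For $|\xi|>\rho^2R$ we have $|\xi-k|^2/(2R)\ge c|\xi|$, and so $|\hat f(\xi)|\le C\sqrt Ne^{-c|\xi|}\|g\|_{L^2(U')}$. Split the integral defining $\|f\|_\HH$ at $|\xi|=\rho^2R$. Using $\psi(r)=o(r)$ for the outer part, we obtain
\[
\|f\|_\HH\le Ce^{\psi(\rho^2R)}\|f\|_{L^2(\Omega)}.
\]
Together with \eqref{eq:K2width} and $\psi(\rho R)-\psi(\rho^2R)\to\infty$, this proves \eqref{eq:Lb}. Under \eqref{eq:fast}, the sequence $\sqrt Ne^{\psi(\rho^2R)-\psi(\rho R)}$ is negligible, and \eqref{eq:La} follows.
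\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:K3}]
Put $t_N=(d!\,N/c_a)^{1/d}$. Fix $\rho\in(0,1)$ and $b_-<a<b_+$ with $b_-/b_+=\rho$.

\emph{Upper bound for the widths.} Let $G=G(b_-,L)$ with $L$ as in Lemma~\ref{lem:compare}. By Fourier inversion and the Cauchy--Schwarz inequality, each $f\in\HH$ is holomorphic on $T_a$ and satisfies $\|f\|_{\overline G}\le C\|f\|_\HH$. By (P3) and the uniform boundedness principle,
\[
\min_{p\in\mathcal P_n}\|f-p\|_{\overline G}\le Ce^{-c_1n}\|f\|_\HH
\]
for some $c_1>0$. Apply Lemma~\ref{lem:model} with $M\ge\max\{12L/b_-,1/c_1\}$ and $t=\lfloor\rho^2t_N\rfloor$. The number of points $z_i$ in $\Omega$ is at most $(\rho^d+o(1))N$, and hence at most $N-1$ for large $N$.

Suppose that $\|f\|_\HH\le1$ and that $f$ vanishes at these points. Choose $p\in\mathcal P_{Mt}$ with $\|f-p\|_{\overline G}\le Ce^{-t}$. Each term of $p=\sum_ip(z_i)\ell_i$ is at most $Ce^{-t}$ on $\Omega$: the coefficient is small if $z_i\in\Omega$, and $\ell_i$ is small if $z_i\in\partial G$. There are $O(N)$ terms. Therefore
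\begin{align}
\sigma_{N-1}\le CNe^{-\rho^2t_N}.
\label{eq:K3width}
\end{align}

\emph{Localized functions.} Let $U'$ and $U$ have center $y\in\Omega$ and radii $r_1<r_2$. Put $b=b_+$ and choose $\delta>0$ with
\[
\beta:=1+\delta(b^2+r_1^2)<1/\rho .
\]
Take $G=G(b,L)$, with $L\ge208/(\delta b)$ large enough for Lemma~\ref{lem:compare}. Put $M=\lceil12L/b\rceil\le13L/b$. With the points of Lemma~\ref{lem:model}, let $W_t$ consist of the functions
\[
f(z)=\exp\Big(-\delta t\sum_{k=1}^d(z^{(k)}-y^{(k)})^2\Big)\sum_{z_i\in U'\cap\Omega}\alpha_i\ell_i(z).
\]
Then $\dim W_t\ge(\rho^dc_a\mu_a(U')-o(1))\,t^d/d!$. Normalize $\max_i|\alpha_i|=1$. Evaluation at the points $z_i$ and the bound $\|\ell_i\|_\Omega\le1$ give
\begin{align}
\|f\|_\Omega\ge e^{-\delta r_1^2t},\qquad\|f\|_{\Omega\setminus U}\le Ct^de^{-\delta r_2^2t}.
\label{eq:K3loc}
\end{align}

Let $|\Im z|\le b$ and $r=|\Re z|$. If $r\le L$, then $|\ell_i(z)|\le e^t$. If $r>L$, we restrict $\ell_i$ to the line $\zeta\mapsto\zeta\Re z/r+i\Im z$, on which $|\ell_i|\le e^t$ for $\zeta\in[-L,L]$. Bernstein's growth bound for polynomials gives
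\[
|\ell_i(z)|\le e^t(2r/L)^{Mt}\le e^{t+26rt/b}\le e^{t+\delta t|\Re z-y|^2/2},
\]
where we used $|\Re z-y|\ge r/2$ and the choice of $L$. In both cases,
\[
|f(z)|\le Ct^de^{(1+\delta b^2)t}e^{-\delta t|\Re z-y|^2/2}.
\]
Shifting the contour of integration by $-ib\xi/|\xi|$ gives $|\hat f(\xi)|\le Ct^de^{(1+\delta b^2)t}e^{-b|\xi|}$. Since $b>a$, we obtain $f\in\HH$ and
\begin{align}
\|f\|_\HH\le Ct^de^{\beta t}\|f\|_\Omega\qquad(f\in W_t).
\label{eq:K3norm}
\end{align}

Take $W=W_t$ with $t=\lfloor\rho^3t_N\rfloor$. Its dimension is at least $(\rho^{4d}\mu_a(U')-o(1))N$, which exceeds $\theta N$ if $\rho$ is close to $1$. Condition \eqref{eq:L0} follows from \eqref{eq:K3loc}. Condition \eqref{eq:La} follows from \eqref{eq:K3width} and \eqref{eq:K3norm}, because $\beta\rho^3<\rho^2$.

\emph{Lower bound for the widths.} Take $U'\supset\Omega$ and $t=\lceil\rho^{-2}t_N\rceil$. Then $\dim W_t>N$ for large $N$. Any $N$ linear functionals therefore vanish on some nonzero $f\in W_t$, and \eqref{eq:K3norm} gives $\sigma_N\ge cN^{-1}e^{-\rho^{-3}t_N}$. Letting $\rho\to1$ here and in \eqref{eq:K3width} proves that $-\log\sigma_N\sim t_N$.
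\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:K4}]
Let $n$ be the largest integer with $\dim\mathcal P_{n-1}\le N-1$, so that $N\sim n^d/d!$. Let $R$ maximize $r^{n+d}e^{-\psi(r)}$ over $r\ge1$. If $R\ge2$, then $\psi(R)-\psi(R/2)\le(n+d)\log2$. Hence (K4) implies that $\lambda:=R/n\to0$. Note also that $\lambda\ge1/n$.

\emph{Widths.} By the choice of $R$, we have $\int|\xi|^{2n}S\le CR^{2n+2d}e^{-2\psi(R)}$. If all derivatives of $f$ of order less than $n$ vanish at a fixed point of $\Omega$, Taylor's formula gives
\[
\|f\|_\Omega\le\frac{C^n}{n!}\int|\xi|^n|\hat f|\le\frac{C^n}{n!}\Big(\int|\xi|^{2n}S\Big)^{1/2}\|f\|_\HH .
\]
Therefore
\begin{align}
\sigma_{N-1}\le C^n\lambda^ne^{-\psi(R)}.
\label{eq:K4width}
\end{align}

\emph{Localized functions.} Let $U'$ and $U$ have center $y\in\Omega$ and radii $r_1<r_2$. Fix $L>\max\{r_2,\operatorname{diam}\Omega\}$ and a small $\eta>0$. Let $z_i$ and $\ell_i$ be given by (P1) for $\Gamma=\Omega$, $q=0$ and the degree $\lfloor(1-3\eta)n\rfloor$. Let $\phi$ be a Schwartz function with $\phi(0)=1$ and spectrum in the unit ball. Let $W$ consist of the functions
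\[
f(x)=\phi(\lambda x)^np(x),\qquad
p(x)=\Big(1-\frac{|x-y|^2}{L^2}\Big)^{\lfloor\eta n\rfloor}\sum_{z_i\in U'}\alpha_i\ell_i(x).
\]
By (P1), $\dim W\ge((1-3\eta)^d\mu_\infty(U')-o(1))N$, which exceeds $\theta N$ for small $\eta$. If $\max_i|\alpha_i|=1$, then \eqref{eq:lagrange} gives
\[
\|p\|_\Omega\ge(1-r_1^2/L^2)^{\lfloor\eta n\rfloor},\qquad
\|p\|_{\Omega\setminus U}\le N(1-r_2^2/L^2)^{\lfloor\eta n\rfloor}.
\]
Since $|\phi(\lambda x)|^n=e^{o(n)}$ uniformly on $\Omega$, condition \eqref{eq:L0} holds with $\epsilon_N=e^{-cn}$.

The degree of $p$ is at most $n'=(1-\eta)n$, and $\Omega$ contains a ball. Hence, on $\R^d$,
\[
|p(x)|\le C^n(1+|x|)^{n'}\|p\|_\Omega,\qquad|\phi(\lambda x)|^n\le C^n(1+\lambda|x|)^{-n}.
\]
It follows that $\|f\|_{L^2(\R^d)}\le C^n\lambda^{-n'}\|f\|_\Omega$ for large $n$. The spectrum of $f$ lies in $|\xi|\le n\lambda=R$, so $\|f\|_\HH\le e^{\psi(R)}\|f\|_{L^2(\R^d)}$. With \eqref{eq:K4width} we obtain
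\[
\sigma_{N-1}\|f\|_\HH\le(C\lambda^\eta)^n\|f\|_\Omega .
\]
Since $\lambda\to0$, this proves \eqref{eq:La}.
\end{proof}

For the last two proofs we need a comparison of kernels. Call an even density $S$ \emph{admissible} if it is comparable to $(1+|\xi|^2)^{-s}$ and $|\xi|^{2s}S(\xi)\to1$. Let $\HH_S$ denote the corresponding Hilbert space.

\begin{lem}
\label{lem:compact}
Let $S_1$ and $S_2$ be admissible, and let $\chi\in C_c^\infty(\R^d)$ satisfy $0\le\chi\le1$. Let $\HH_0$ be a closed subspace of $\HH_{S_2}$ containing $\chi\HH_{S_1}$. Denote the kernel matrices of $\HH_{S_1}$ and $\HH_0$ by $\KK^1_X$ and $\KK^0_X$. Then
\[
\log\det\KK^1_X\le\log\det\KK^0_X+o(N)
\]
uniformly over the $N$-point sets $X\subset\{\chi=1\}$.
\end{lem}

\begin{proof}
Let $J:\HH_{S_1}\to\HH_0$ be multiplication by $\chi$. As a map into $\HH_{S_2}$, it is unitarily equivalent to an operator on $L^2(\R^d)$ that differs from multiplication by $\chi$ by the operator with Fourier kernel
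\[
(2\pi)^{-d}\hat\chi(\xi-\zeta)\Big(\sqrt{S_1(\zeta)/S_2(\xi)}-1\Big).
\]
The last factor is $O((1+|\xi-\zeta|)^s)$, and it tends to zero as $|\zeta|\to\infty$ with $|\xi-\zeta|$ bounded. By Young's inequality, this operator is a norm limit of Hilbert--Schmidt operators, and so it is compact. The approximation numbers of $J$ therefore satisfy $\limsup_ja_j(J)\le1$.

The evaluation maps at $X$ satisfy $R_1=R_0J$, and $\KK^i_X=R_iR_i^*$. Hence $\det\KK^1_X\le\det\KK^0_X\prod_{j\le N}a_j(J)^2$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scaling}]
Adding a point to a Fekete set with $N-1$ points gives $D_N/D_{N-1}\ge cN^{-\kappa}$, by \eqref{eq:schur} and \eqref{eq:sobwidth}. Removing from a Fekete set with $N$ points the node with the largest $\|u_i\|_\HH$ gives
\[
D_N/D_{N-1}\le4\sigma_{\lfloor N/2\rfloor}^2\le CN^{-\kappa},
\]
by \eqref{eq:maxu}. Thus $NF_N$ has bounded increments, and $F_N$ is bounded.

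Lemma~\ref{lem:compact}, applied in both directions, shows that replacing $S$ by another admissible density changes $F_N$ by $o(1)$. Hence $C_{s,d}$ does not depend on $S$. The kernel $\lambda^{d-2s}K(\lambda x,\lambda y)$ has the admissible density $\lambda^{-2s}S(\xi/\lambda)$. Since $2s-d=\kappa d$, this gives the scaling relation.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tiling}]
Fix a small $\delta>0$ and put $Q'=[\delta,1-\delta]^d$. Choose $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$ and $\chi=1$ on $Q'$. Put $|f|_s^2=(2\pi)^{-d}\int|\xi|^{2s}|\hat f|^2$. Let $\HH_0$ be the space of functions in $H^s(\R^d)$ supported in $\operatorname{supp}\chi$, with the norm
\[
\|f\|_0^2=|f|_s^2+B\|f\|_{L^2}^2 .
\]
We choose $B\ge1$ as follows. Away from the origin, the inverse Fourier transform of $|\xi|^{2s}$ is a multiple, possibly zero, of $|x|^{-d-2s}$. For $f_j\in\HH_0$ with $j\in\mathbf Z^d$, the cross term of $f_i(\cdot-i)$ and $f_j(\cdot-j)$ in $|\cdot|_s^2$ is therefore at most $C|i-j|^{-d-2s}\|f_i\|_{L^2}\|f_j\|_{L^2}$. These coefficients are summable. So for large $B$, every finite sum $g=\sum_jf_j(\cdot-j)$ satisfies $|g|_s^2\le\sum_j\|f_j\|_0^2$.

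Since $1/S\le(1+\epsilon)|\xi|^{2s}+C_\epsilon$ for every $\epsilon>0$, it follows that
\begin{align}
\|g(m\,\cdot)\|_\HH^2\le(1+o(1))\,m^{\kappa d}\sum_j\|f_j\|_0^2\qquad(m\to\infty),
\label{eq:glue}
\end{align}
uniformly in the functions $f_j$.

Let $X$ be a Fekete set of $Q'$ with $k$ points. Let $Z_m$ be the union of the sets $(X+j)/m$ over all $j\in\mathbf Z^d$ with $([0,1]^d+j)/m\subset\Omega$. It has $N_m\sim k|\Omega|m^d$ points. The quadratic form of an inverse kernel matrix is the least squared norm of an interpolant. Thus \eqref{eq:glue} gives
\[
\KK_{Z_m}^{-1}\le(1+o(1))\,m^{\kappa d}\bigoplus_j(\KK^0_X)^{-1}.
\]
Taking determinants, we obtain
\[
\liminf_{m\to\infty}F_{N_m}(\Omega)\ge\frac1k\log\det\KK^0_X+\kappa\log k+\kappa\log|\Omega| .
\]
Since $N_{m+1}/N_m\to1$ and $NF_N(\Omega)$ has bounded increments, the same bound holds for $\liminf_NF_N(\Omega)$.

By Lemma~\ref{lem:compact} with $S_2=(|\xi|^{2s}+B)^{-1}$, the right side is at least $F_k(Q')+\kappa\log|\Omega|-o(1)$ as $k\to\infty$. By Lemma~\ref{lem:scaling}, $\limsup_kF_k(Q')=C_{s,d}+\kappa d\log(1-2\delta)$. Letting $\delta\to0$ completes the proof.
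\end{proof}

\end{document}
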